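\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oo}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof of Accelerated Proximal Alternating Gradient-Descent-Ascent for Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal alternating gradient-descent-ascent with momentum (proximal-AltGDAm) is a single-loop method for regularized nonconvex-strongly-concave minimax problems. The main theorem of Chen, Ma and Zhou states that its iterates are bounded, that their limit points are critical, and that $\Oo(\kappa^{11/6}\epsilon^{-2})$ iterations produce an $\epsilon$-critical point, where $\kappa$ is the condition number. Their analysis passes through the convergence theory of inexact accelerated methods. We give a short, self-contained proof that looks at one iteration at a time and shows that a single Lyapunov function decreases. The proof covers their parameter range and also admits larger stepsizes, for which the same algorithm has complexity $\Oo(\kappa^{3/2}\epsilon^{-2})$.
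\end{abstract}

\begin{IEEEkeywords}
Minimax optimization, alternating gradient descent ascent, momentum, Lyapunov function, complexity.
\end{IEEEkeywords}

\section{Introduction}
Training a generative adversarial network \cite{gan} or an adversarially robust model \cite{sinha} leads to a problem $\min_x\max_y f(x,y)$ that is nonconvex in $x$. Gradient-descent-ascent (GDA) treats it with one gradient step in each variable per iteration, and alternating GDA (AltGDA) lets the ascent step see the updated $x$. When $f$ is strongly concave in $y$ with condition number $\kappa$, both methods reach an $\epsilon$-critical point in $\Oo(\kappa^2\epsilon^{-2})$ iterations \cite{lin,bot}.

Chen, Ma and Zhou \cite{cmz} added heavy-ball momentum to the descent step and Nesterov's momentum to the ascent step. Their main theorem gives the resulting method, proximal-AltGDAm, the complexity $\Oo(\kappa^{11/6}\epsilon^{-2})$. The difficulty is that the function being maximized changes at every iteration. They handle this by regarding all past ascent steps as inexact steps on the current function and invoking a rate of Schmidt, Le Roux and Bach \cite{schmidt}. The tracking error is then bounded in terms of the entire trajectory, and nested geometric sums have to be rearranged and balanced against the progress in $x$. We know of no other proof of the theorem. The aim of this paper is to prove it directly.

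\subsection{Our Contribution}
We replace the analysis of the trajectory by an inequality for a single iteration. The main step is to measure the tracking error \emph{between} the two updates, when $x$ has moved and $y$ has not. At that moment, the same two distances bound the cost of the descent step from above and the gain of the ascent step from below. Young's inequality compares the two, and the theorem follows by telescoping.

The argument uses no inexact-gradient theory and no nested sums. It does not cite any convergence result: the Nesterov step and the required properties of the envelope function are each proved in a few lines. It also yields a stronger statement, as Table~\ref{table1} shows.

\begin{table}[ht]
\caption{The two analyses of proximal-AltGDAm. Stepsizes and complexities are shown for heavy-ball parameter $\beta\le 1/4$.}
\label{table1}
\centering
\begin{tabular}{lcc}
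\hline
 & Chen et al.\ \cite{cmz} & This work\\ \hline
Imported rate & \cite[Prop.~4]{schmidt} & none\\
Tracking bound uses & all past steps & one step\\
Stepsize $\eta_x$ & $1/(16L\kappa^{11/6})$ & $1/(16L\kappa^{3/2})$\\
Complexity & $\Oo(\kappa^{11/6}\epsilon^{-2})$ & $\Oo(\kappa^{3/2}\epsilon^{-2})$\\ \hline
\end{tabular}
\end{table}

\subsection{Other Related Work}
\noindent\textbf{Lyapunov functions:} The components of our Lyapunov function are known. Adding the maximization gap to the envelope function is the device used for AltGDA without momentum in \cite{yang20,yang22}; see also \cite{li26}. The term for the heavy-ball step is of the type used for iPiano \cite{ochs}. The energy for the ascent step and its contraction on a fixed objective (Proposition~\ref{prop:y}) are the classical analysis of Nesterov's method \cite{nesterov,beck,bansal}. Accelerated methods on time-varying objectives are studied in \cite{madden,kamijima}. What we add is the coupling of these components in Proposition~\ref{prop:x} and Corollary~\ref{coro:H}.

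\noindent\textbf{GDA-type algorithms:} Proximal GDA without momentum is analyzed in \cite{chen21,bot,cohen}. Other algorithms have a better dependence on $\kappa$ than the one proved here. For smooth problems, smoothed AltGDA attains $\Oo(\kappa\epsilon^{-2})$ \cite{yang22}, nested-loop methods attain $\widetilde{\Oo}(\sqrt\kappa\epsilon^{-2})$ \cite{linnear,zhang21}, and a single-loop extragradient method attains the leading order $\Oo(\sqrt\kappa\epsilon^{-2})$ \cite{zxs}, each under its own stationarity criterion. These methods maintain an additional proximal center, and their guarantees do not cover proximal-AltGDAm.

\section{Problem Formulation and Preliminaries}
As in \cite{cmz}, the problem is
\begin{equation}
\min_{x\in\mathbb{R}^m}\max_{y\in\Y}\ f(x,y)+g(x)-h(y), \tag{P}
\end{equation}
where $\Y\subset\mathbb{R}^n$ has diameter $R<\infty$. Write $F(x,y):=f(x,y)-h(y)$, let $\Phi(x):=\max_{y\in\Y}F(x,y)$ be the envelope function, and put $\Psi:=\Phi+g$.

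\begin{assum}\label{assum}
The following conditions hold.
\begin{enumerate}
\item $\nabla f$ is $L$-Lipschitz, and each $f(x,\cdot)$ is $\mu$-strongly concave, with $\kappa:=L/\mu>1$.
\item $\inf\Psi>-\infty$, and the sub-level sets of $\Psi$ are compact.
\item The regularizers $g$ and $h$ are convex and proper.
\end{enumerate}
\end{assum}

These are the assumptions of \cite{cmz}, and we spell out the conventions that are implicit there. The set $\Y$ is closed and convex, $h=+\infty$ outside $\Y$, and $g,h$ are lower semicontinuous, so that the proximal mappings are well defined. The algorithm evaluates $\nabla f$ at extrapolated points, so item 1 is understood for $y$ in a convex set containing both $\Y$ and those points.

We use the usual quadratic bounds for smooth and strongly concave functions, the nonexpansiveness of proximal mappings, and the fact that a $\sigma$-strongly concave function $q$ with maximizer $u^*$ satisfies
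\begin{equation}
q(u)\le q(u^*)-\tfrac{\sigma}{2}\|u-u^*\|^2\quad\text{for all }u. \label{eq:growth}
\end{equation}
Let $y^*(x)$ be the unique maximizer of $F(x,\cdot)$, and let $\nabla_1f,\nabla_2f$ denote the two partial gradients. The next statement is standard, and Appendix~\ref{app:env} includes a proof.

\begin{restatable}[\cite{lin,chen21}]{proposition}{propenv}\label{prop:env}
Under Assumption~\ref{assum}, $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$.
\end{restatable}

A point $x$ is \emph{critical} if $0\in\partial\Psi(x)=\nabla\Phi(x)+\partial g(x)$.

\section{Proximal Alternating GDA with Momentum}
Proximal-AltGDAm \cite{cmz} starts from $x_{-1}=x_0\in\operatorname{dom}g$ and $y_{-1}=y_0\in\Y$. For $t=0,1,\dots$ it performs the two updates below, where $\prox{\eta g}(v)$ is the minimizer of $g+\frac1{2\eta}\|\cdot-v\|^2$.

\textbf{(Heavy-ball descent):}
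\[
\left\{
\begin{aligned}
\widetilde x_t&=x_t+\beta(x_t-x_{t-1}),\\
x_{t+1}&=\prox{\eta_xg}\big(\widetilde x_t-\eta_x\nabla_1f(x_t,y_t)\big).
\end{aligned}\right.
\]

\textbf{(Nesterov ascent):}
\[
\left\{
\begin{aligned}
\widetilde y_t&=y_t+\gamma(y_t-y_{t-1}),\\
y_{t+1}&=\prox{\eta_yh}\big(\widetilde y_t+\eta_y\nabla_2f(x_{t+1},\widetilde y_t)\big).
\end{aligned}\right.
\]
Throughout, the ascent parameters are those of \cite{cmz}:
\[
\eta_y=\frac1L,\qquad \gamma=\frac{1-\theta}{1+\theta},\qquad\text{where }\theta:=\kappa^{-1/2}.
\]
With the usual auxiliary point $z_t:=y_{t-1}+(y_t-y_{t-1})/\theta$, we have
\begin{equation}
y_{t+1}=(1-\theta)y_t+\theta z_{t+1},\qquad
\widetilde y_t=\frac{y_t+\theta z_t}{1+\theta}. \label{eq:z}
\end{equation}

\section{Convergence and Computation Complexity of Proximal-AltGDAm}
We attach one energy to each update,
\begin{align*}
W_t&:=\Psi(x_t)+\frac{\beta^2}{2\eta_x}\|x_t-x_{t-1}\|^2,\\
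E_t(x)&:=\Phi(x)-F(x,y_t)+\frac\mu2\|z_t-y^*(x)\|^2,
\end{align*}
and take their sum as the Lyapunov function:
\[
H_t:=W_t+E_t(x_t)\ \ge\ \Psi(x_t).
\]
It is finite for $t\ge1$, which is the only range in which we use it. All our estimates are expressed in four distances:
\begin{align*}
d_t&:=\|x_{t+1}-x_t\|, & a_t&:=\|y_t-y^*(x_{t+1})\|,\\
r_t&:=\|x_{t+1}-\widetilde x_t\|, & b_t&:=\|z_t-y^*(x_{t+1})\|.
\end{align*}
Note that $a_t$ and $b_t$ compare the \emph{old} points $y_t,z_t$ with the \emph{new} maximizer. We first record what the descent step does to the two energies.

\begin{restatable}{proposition}{propx}\label{prop:x}
Under Assumption~\ref{assum}, for all $t\ge0$,
\begin{align}
W_{t+1}&\le W_t+La_td_t+\frac L2d_t^2-\frac{(1-\beta^2)d_t^2+r_t^2}{2\eta_x}, \label{eq:W}\\
E_t(x_{t+1})&\le E_t(x_t)+L(a_t+b_t)d_t+Ld_t^2. \label{eq:drift}
\end{align}
\end{restatable}

During the ascent step $x_{t+1}$ is fixed. This step is therefore an exact Nesterov step, and it contracts the second energy.

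\begin{restatable}{proposition}{propy}\label{prop:y}
Under Assumption~\ref{assum}, for all $t\ge0$,
\begin{equation}
E_{t+1}(x_{t+1})\le(1-\theta)E_t(x_{t+1}). \label{eq:contract}
\end{equation}
\end{restatable}

By \eqref{eq:growth}, the ascent step gains at least $\frac{\theta\mu}2(a_t^2+b_t^2)$. This gain absorbs the cross terms of Proposition~\ref{prop:x} at the price of a constant multiple of $Kd_t^2$, where
\[
K:=\frac{L^2}{\theta\mu}=L\kappa^{3/2}\ \ge\ L.
\]
The negative term in \eqref{eq:W} covers that price when $\eta_x$ is a small multiple of $1/K$.

\begin{restatable}{coro}{coroH}\label{coro:H}
Let Assumption~\ref{assum} hold, let $0\le\beta<1$, and let $0<\eta_x\le(1-\beta^2)/(14L\kappa^{3/2})$. Then, for all $t\ge1$,
\begin{equation}
H_t-H_{t+1}\ge\frac{r_t^2}{2\eta_x}+Kd_t^2+\frac{L^2}{4K}a_t^2. \label{eq:H}
\end{equation}
\end{restatable}

The convergence criterion of \cite{cmz} is the norm of the proximal gradient mapping
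\[
G(x):=\frac1{\eta_x}\Big(x-\prox{\eta_xg}\big(x-\eta_x\nabla\Phi(x)\big)\Big).
\]
By Proposition~\ref{prop:env}, $G$ is continuous. By the optimality condition of the proximal mapping, its zeros are exactly the critical points. The right-hand side of \eqref{eq:H} dominates $\frac{\eta_x}4\|G(x_{t+1})\|^2$, and this leads to the main result.

\begin{restatable}[Global convergence]{thm}{thmmain}\label{thm:main}
Under the conditions of Corollary~\ref{coro:H}, the iterates $\{x_t\}_t$ are bounded, and their limit points form a nonempty compact set of critical points of $\Phi+g$. With $\Delta:=\Psi(x_0)-\inf\Psi$, every $T\ge2$ satisfies
\begin{equation}
\min_{0\le t\le T}\|G(x_t)\|^2\le\frac{4\Delta+6LR^2}{\eta_x(T-1)}. \label{eq:rate}
\end{equation}
\end{restatable}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{cmz}. That theorem assumes $\eta_x\le1/(16L\kappa^{11/6})$, and its proof takes $\beta\le1/4$ and evaluates the complexity at the largest such stepsize. All these parameters are admissible here, because
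\[
\frac1{16L\kappa^{11/6}}\le\frac1{16L\kappa^{3/2}}\le\frac{1-\beta^2}{14L\kappa^{3/2}}
\quad\text{for }0\le\beta\le\tfrac14 .
\]
At $\eta_x=1/(16L\kappa^{11/6})$, the bound \eqref{eq:rate} gives $\min_{t\le T}\|G(x_t)\|\le\epsilon$ as soon as
\[
T>1+32L(2\Delta+3LR^2)\,\kappa^{11/6}\epsilon^{-2}.
\]
An iteration costs two partial gradients and two proximal mappings, so the computation complexity is $\Oo(\kappa^{11/6}\epsilon^{-2})$. As in \cite{cmz}, the constant depends only on $L$, $R$ and $\Delta$. At $\eta_x=1/(16L\kappa^{3/2})$, the same count holds with $\kappa^{3/2}$ in place of $\kappa^{11/6}$.

\textbf{Remark 1.} The stability properties in \cite[Corollary~1]{cmz} also follow. Summing \eqref{eq:H} shows that $d_t,a_t\to0$. Hence $\|y_t-y^*(x_t)\|\le a_t+\kappa d_t\to0$ and $\|y_{t+1}-y_t\|\le\|y_{t+1}-y^*(x_{t+1})\|+a_t\to0$.

\textbf{Remark 2.} In \cite[Proposition~4]{schmidt}, the bracket containing the accumulated gradient errors is squared. The square is missing where that result is quoted in \cite[Appendix~B]{cmz}, so the tracking bound derived there does not follow as written. Our proof does not use that bound, and it confirms the theorem.

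\section{Conclusion}
The convergence of proximal-AltGDAm follows from the one-step decrease of the sum of a heavy-ball energy and a Nesterov energy. Measuring the tracking error between the two updates makes this decrease a short calculation. It recovers the theorem of \cite{cmz} and lowers the exponent of $\kappa$ from $11/6$ to $3/2$. A natural next question is how the same Lyapunov function behaves with stochastic gradients.

\onecolumn
\appendices

\noindent In the proofs, $a,b,d,r$ stand for $a_t,b_t,d_t,r_t$.

\section{Proof of Proposition \ref{prop:env}}\label{app:env}
\propenv*
\begin{proof}
Let $u=y^*(x)$, $u'=y^*(x')$ and $D(y):=f(x',y)-f(x,y)$. Integrating $\nabla_1f(\cdot,y)$ from $x$ to $x'$ shows that $D$ is $L\|x'-x\|$-Lipschitz. Applying \eqref{eq:growth} to $F(x',\cdot)$ and to $F(x,\cdot)$ gives
\[
D(u)+\tfrac\mu2\|u'-u\|^2\ \le\ \Phi(x')-\Phi(x)\ \le\ D(u')-\tfrac\mu2\|u'-u\|^2 .
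\]
Comparing the two ends yields $\|u'-u\|\le\kappa\|x'-x\|$. The same display then gives $0\le\Phi(x')-\Phi(x)-D(u)\le L\kappa\|x'-x\|^2$, so $\Phi$ is differentiable at $x$ with gradient $\nabla_1f(x,u)$.
\end{proof}

\section{Proof of Proposition \ref{prop:x}}
\propx*
\begin{proof}
Put $y^*:=y^*(x_{t+1})$, $\ell:=\inner{\nabla_1f(x_t,y_t)}{x_{t+1}-x_t}$ and $c:=\|z_t-y^*(x_t)\|$. Then
\begin{align}
\Phi(x_{t+1})-\Phi(x_t)&\le f(x_{t+1},y^*)-f(x_t,y^*)\le\ell+Lad+\tfrac L2d^2, \label{eq:x1}\\
g(x_{t+1})-g(x_t)&\le-\ell+\tfrac1{2\eta_x}\big(\beta^2\|x_t-x_{t-1}\|^2-r^2-d^2\big), \label{eq:x2}\\
f(x_t,y_t)-f(x_{t+1},y_t)&\le-\ell+\tfrac L2d^2, \label{eq:x3}\\
\tfrac\mu2(b^2-c^2)&\le\mu b(b-c)\le Lbd. \label{eq:x4}
\end{align}
Here \eqref{eq:x1} uses $\Phi(x_t)\ge F(x_t,y^*)$, the smoothness of $f(\cdot,y^*)$, and $\|\nabla_1f(x_t,y^*)-\nabla_1f(x_t,y_t)\|\le La$. Inequality \eqref{eq:x2} is \eqref{eq:growth} at $u=x_t$ for the function $-g-\inner{\nabla_1f(x_t,y_t)}{\cdot}-\frac1{2\eta_x}\|\cdot-\widetilde x_t\|^2$, whose maximizer is $x_{t+1}$. Inequality \eqref{eq:x3} is the smoothness of $f(\cdot,y_t)$, and \eqref{eq:x4} uses $b-c\le\kappa d$ from Proposition~\ref{prop:env}.

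Adding \eqref{eq:x1} and \eqref{eq:x2} gives \eqref{eq:W}. Adding \eqref{eq:x1}, \eqref{eq:x3} and \eqref{eq:x4} gives \eqref{eq:drift}.
\end{proof}

\section{Proof of Proposition \ref{prop:y}}
\propy*
\begin{proof}
The first argument is $x_{t+1}$ throughout, and we omit it. The point $y_{t+1}$ maximizes the $L$-strongly concave function
\[
q(u):=f(\widetilde y_t)+\inner{\nabla_2f(\widetilde y_t)}{u-\widetilde y_t}-\tfrac L2\|u-\widetilde y_t\|^2-h(u).
\]
Smoothness and strong concavity give $q\le F\le q+\frac{L-\mu}2\|\cdot-\widetilde y_t\|^2$. Hence, by \eqref{eq:growth}, for every $u\in\Y$,
\begin{equation}
F(u)-F(y_{t+1})+\tfrac L2\|y_{t+1}-u\|^2\le\tfrac{L-\mu}2\|\widetilde y_t-u\|^2. \label{eq:prox}
\end{equation}
Take $u=(1-\theta)y_t+\theta y^*$. By \eqref{eq:z},
\begin{equation}
y_{t+1}-u=\theta(z_{t+1}-y^*),\qquad
\widetilde y_t-u=\theta\,\frac{(z_t-y^*)+\theta(y_t-y^*)}{1+\theta}. \label{eq:ident}
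\end{equation}
Recall that $L\theta^2=\mu$. The convexity of $\|\cdot\|^2$ and the strong concavity of $F$ give, respectively,
\[
\tfrac{L-\mu}2\|\widetilde y_t-u\|^2\le\tfrac\mu2(1-\theta)(b^2+\theta a^2),\qquad
F(u)\ge(1-\theta)F(y_t)+\theta\Phi+\tfrac\mu2\theta(1-\theta)a^2 .
\]
When these are inserted in \eqref{eq:prox}, the $a^2$ terms cancel and leave
\[
\Phi-F(y_{t+1})+\tfrac\mu2\|z_{t+1}-y^*\|^2\le(1-\theta)\big(\Phi-F(y_t)+\tfrac\mu2b^2\big). \qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{coro:H}}
\coroH*
\begin{proof}
By \eqref{eq:growth}, $\theta E_t(x_{t+1})\ge\frac{\theta\mu}2(a^2+b^2)=\frac{L^2}{2K}(a^2+b^2)$. The stepsize condition reads $\frac{1-\beta^2}{2\eta_x}\ge7K$. Adding \eqref{eq:W}, \eqref{eq:drift} and \eqref{eq:contract} therefore gives
\[
H_t-H_{t+1}\ge\frac{r^2}{2\eta_x}+7Kd^2+\frac{L^2}{2K}(a^2+b^2)-2Lad-Lbd-\frac{3L}2d^2 .
\]
Now use $2Lad\le\frac{L^2}{4K}a^2+4Kd^2$, $Lbd\le\frac{L^2}{2K}b^2+\frac K2d^2$ and $L\le K$.
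\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\thmmain*
\begin{proof}
The definition of $x_{t+1}$, the nonexpansiveness of $\prox{\eta_xg}$ and Proposition~\ref{prop:env} give
\[
\|G(x_{t+1})\|\le\frac r{\eta_x}+\big\|\nabla_1f(x_{t+1},y^*(x_{t+1}))-\nabla_1f(x_t,y_t)\big\|\le\frac r{\eta_x}+L\sqrt{d^2+a^2}.
\]
Since $\frac{\eta_xL^2}2\le\frac{L^2}{4K}\le K$, Corollary~\ref{coro:H} shows that for $t\ge1$,
\begin{equation}
\frac{\eta_x}4\|G(x_{t+1})\|^2\le\frac{r^2}{2\eta_x}+\frac{\eta_xL^2}2(d^2+a^2)\le H_t-H_{t+1},
\qquad\text{so}\qquad
\sum_{t\ge2}\|G(x_t)\|^2\le\frac{4(H_1-\inf\Psi)}{\eta_x}. \label{eq:sum}
\end{equation}
Because $\Psi(x_t)\le H_t\le H_1$ for $t\ge1$, these iterates lie in a compact sub-level set. The sequence is thus bounded, and its set of limit points is nonempty and compact. By \eqref{eq:sum}, $G(x_t)\to0$. As $G$ is continuous, it vanishes at every limit point, so every limit point is critical.

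It remains to bound $H_1$. Take $t=0$, so that $W_0=\Psi(x_0)$, $\widetilde y_0=y_0\in\Y$ and $a\le R$. Then
\[
W_1\le\Psi(x_0)+LRd-\tfrac L2d^2\le\Psi(x_0)+\tfrac L2R^2,\qquad
\Phi(x_1)-F(x_1,y_1)\le\tfrac L2R^2,\qquad
\tfrac\mu2\|z_1-y^*(x_1)\|^2\le\tfrac L2R^2 .
\]
The first bound is \eqref{eq:W} with $\frac{1-\beta^2}{2\eta_x}\ge L$. The second is \eqref{eq:prox} with $u=y^*(x_1)$. The third follows from the first identity in \eqref{eq:ident}, whose left-hand side is a difference of two points of $\Y$. Hence $H_1\le\Psi(x_0)+\frac32LR^2$, and keeping the terms $t=2,\dots,T$ of the sum in \eqref{eq:sum} proves \eqref{eq:rate}.
\end{proof}

\end{document}
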